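# What Extended Nearest Neighbor Sets Reveal

Claude

*Autonomous unpublished manuscript*

## Abstract

A security proof shows that a protocol reveals only its declared output, but not how much that output gives away. The nearest neighbor protocol of Shaneck, Kim and Kumar declares as output a superset of the $k$ nearest neighbors of each record, the Extended Nearest Neighbor Set. We ask how accurately the identifiers in these sets locate the other party's records. Suppose that those records lie in the unit ball of $\mathbb R^d$, that identifiers are stable, and that the attacker may place its own $n>k$ records anywhere. Up to factors polynomial in $d$ and $\log k$, the reciprocal of the best error it can guarantee, for every record of every database, lies between $\min\{n,k\tau_d+n^{1/d}\}$ and $\min\{n,k\tau_d+2^d\delta_dn^{1/d}\}$. Here $\tau_d$ is the kissing number and $\delta_d$ the optimal sphere packing density. The bounds agree up to such factors when $n\le d^d$. For fixed $k$, the safest dimension below $\ln n$ is $\Theta(\sqrt{\log n})$. Crafted inputs are not essential: for random points on spheres, a $1+o(1)$ mismatch in scale takes the protocol across a sharp threshold from no reconstruction to almost complete reconstruction.

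## 1 Introduction

Designers of private data mining protocols often disclose an intermediate result and add it to the specified output. The simulation proof then goes through, and the harm done by the disclosure must be judged separately.

The $k$ nearest neighbor protocol of Shaneck, Kim and Kumar [19] is an example. For a record $x$ of party $A$, it grows a ball around $x$, from one local neighbor to the next, until the ball holds at least $k$ records of the two parties. Party $A$ then learns the identifiers of all of $B$'s records in the ball. The analysis in [19, Section 3.1.1] suggests that this *Extended Nearest Neighbor Set* says much less when $A$'s points are sparse or the dimension is large.

A small example shows that the matter deserves study. Let $B$'s records lie in $\{0,1\}^d$, and let $A$ hold $k$ copies of the origin and the points $de_1,\dots,de_d$. The ball around $de_i$ has radius $d$, and it contains $y$ exactly when $y_i=1$. So $A$ receives $B$'s table one column at a time.

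For real attributes $A$ needs many more balls, and it meets an obstacle. Each radius is a distance between two of $A$'s own records, so adding records shrinks the balls already present. We ask how much accuracy can be extracted under this constraint. We assume that $B$'s records lie in the unit ball and keep their identifiers from one search to the next. Party $A$ follows the protocol, and in the first three results it chooses its $n$ records freely.

- **High dimension.** Let $d\ge27\ln n$ and $n\ge\max\{d,2k\}$. With high probability, $A$ efficiently recovers all records of a fixed database of size at most $e^d$ to within $O(d/n)$. This is optimal even against a database of one record.
- **Every dimension.** For databases of unbounded size we prove the bounds stated in the abstract. For fixed $k$ and $d\le\ln n$, the best error is $\exp(-\Theta(d+(\ln n)/d))$. Added dimensions first improve privacy and then worsen it.
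- **Bits per record.** For $d\ge2$, the largest number of bits leaked about one record, in a database crowded enough that the ordinary neighbor sets reveal nothing about it, is $\log_2n+(d-1)\log_2\min\{n,k\tau_d\}\pm O(d\log d)$.
- **Random inputs.** Fix $k$ and $0<\alpha<1$, and let $d=\lceil n^\alpha\rceil$. Let $B$ hold unit vectors and $A$ hold uniform points on the sphere of radius $1+\beta\sqrt{2\ln n/d}$, where $0\le\beta<1$. Reconstruction has a sharp threshold at $\beta=1-\sqrt{1-\alpha}$.

None of this contradicts the simulation proofs of [19]. Our bounds on the error leave a gap when $n$ is much larger than $d^d$. Beating our attack there by a factor exponential in $d$ would give an exponential improvement in sphere packing.

Section 2 gives the model and tools. Section 3 presents the attacks and Section 4 their limits. Section 5 treats random inputs and data mining applications. Sections 6 to 8 cover cost, earlier work and open questions.

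## 2 Overview

### 2.1 Problem Description

Party $A$ holds a list $X$ of $n>k$ *local* records in $\mathbb R^d$. Party $B$ holds a list $Y$ of $N$ *remote* records in the closed unit ball $K$. Repetitions are allowed, and distances are exact and Euclidean. Each remote record has one identifier, and $A$ knows the list of identifiers. We write $D(x,r)$ for an open ball.

For $x\in X$, let $r_1(x)\le\dots\le r_k(x)$ be the distances to its $k$ nearest other local records. Algorithm 1 of [19] stops at the index
$$I(x)=\min\{i:\ i+\#\{y\in Y:|x-y|<r_i(x)\}\ge k\}.$$
Put $R(x)=r_{I(x)}(x)$. The extended set consists of the first $I(x)$ local neighbors and the set $E(x)$ of remote records in $D(x,R(x))$. The *view* of $A$ consists of $I(x)$, $E(x)$ and the set $N_k(x)$ of $k$ nearest neighbors, for every $x\in X$. Remote records appear only as identifiers. Ties in $N_k(x)$ go to local records, and then to smaller identifiers.

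### 2.2 Definitions

A *decoder* maps $X$ and the view to an estimate of each remote record. The *resolution* $\varepsilon_k(n,d)$ is the infimum, over $X$ and the decoder, of the worst error over all $Y$ and all records of $Y$. Guessing the origin shows that $\varepsilon_k(n,d)\le1$. An attack that uses more than $k$ and fewer than $n$ records can be padded with very distant ones.

The *pattern* of a point in a family of balls is the set of balls containing it. Party $A$ knows the balls $D(x,R(x))$ and the pattern of each remote record. If any two points of $K$ at distance at least $\varepsilon$ have different patterns, it can therefore decode with error at most $\varepsilon$.

A family of balls centered at the records of $X$ is *$k$-sparse* if each contains at most $k-1$ local records besides its own. The balls $D(x,R(x))$ are always $k$-sparse.

Let $p(x)$ be the point of $K$ nearest to $x$. A database is *saturated* for $X$ if it contains $k$ copies of every $p(x)$.

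**Lemma 1.** *The radii $R(x)$ are the same for all saturated databases. If $x\in K$, the corresponding ball contains no local record at a location other than $x$. If a record $y\notin\{p(x):x\in X\}$ is added to a fixed saturated database, the sets $N_k(x)$ do not depend on $y$, and the view depends on $y$ only through its pattern.*

*Proof.* A ball centered at $x$ that meets $K$ contains $p(x)$, and hence $k$ remote records. So $I(x)$ is the least $i$ for which $D(x,r_i(x))$ meets $K$, or $k$ if there is none. For $x\in K$ this is the least $i$ with $r_i(x)>0$, if there is one. Finally, $y$ is strictly farther from $x$ than the $k$ copies of $p(x)$. ∎

We call these the *saturated balls* of $X$. By the lemma, the sets $N_k(x)$ alone would give resolution $1$. Any better resolution is due to the extension.

### 2.3 Geometric Primitives

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

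#### 2.3.1 Standard Facts

Let $S_d(t)$ be the largest number of unit vectors in $\mathbb R^d$ with pairwise inner products at most $t$. The kissing number $\tau_d=S_d(1/2)$ satisfies $e^{cd}\le\tau_d\le3^d$ [5].

Put $\Lambda_d=2^d\delta_d$. Then $1\le\Lambda_d\le\tau_d$. The first inequality holds because doubling the balls of a maximal packing gives a covering. For the second, open unit balls whose centers are at least $1$ apart cover each point at most $\tau_d$ times, and for an optimal packing they cover space $\Lambda_d$ times on average.

Any $M$ spheres divide $\mathbb R^d$, or a $d$-dimensional sphere, into at most
$$2\sum_{j\le d}\binom Mj\tag{1}$$
regions. This follows by induction, since a new sphere adds at most as many regions as the earlier spheres cut on it. The same bound holds for the patterns of $M$ open balls: choose a witness for each pattern, and shrink the radii slightly so that no witness is on a boundary.

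We also use a case of the $\varepsilon$-net theorem [2]. Except with probability $e^{Cd-cM}$, a sample of $M$ independent points from a distribution on $\mathbb R^d$ meets every halfspace of probability at least $1/4$.

#### 2.3.2 Spherical Codes

Put $\gamma=1/(12d)$. The next lemma is an instance of the classical projection argument for spherical codes [20].

**Lemma 2.** *$S_d(1/2-\gamma)\ge c\tau_d$ and $S_d(1/2+\gamma)\le C\tau_d$.*

*Proof.* The case $d=1$ is trivial. For $d\ge2$ it suffices to show that $S_d(t-\gamma)\ge cS_d(t)$ for $1/2\le t\le0.55$. Take an optimal code for $t$ and a uniform unit vector $w$, and put $s=1/(2\sqrt d)$. Keep the code vectors $u$ with $\langle u,w\rangle\in[s,1.1s]$. The density of $\langle u,w\rangle$ on this interval is at least $c\sqrt d$, so some $w$ keeps a constant fraction. Project the kept vectors to $w^\perp$ and normalize. Their inner products are then at most
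$$\frac{t-s^2}{1-1.21s^2}\le t-s^2(1-1.21t)\le t-\frac{s^2}3=t-\gamma.\qquad∎$$

**Lemma 3.** *In a $k$-sparse family, at most $Ck\tau_d$ boundary spheres of radius at least $13dh$ meet any given closed ball of radius $h>0$.*

*Proof.* Suppose that $m$ such spheres meet the ball, and let $q$ be its center. Join two of their balls if either contains the center of the other. This graph has at most $(k-1)m$ edges, so by Turán's theorem it has an independent set of size at least $m/(2k-1)$.

Let $x,x'$ be centers in this set, with $a=|x-q|\ge a'=|x'-q|$. The ball at $x$ has radius at least $a-h$, so $|x-x'|\ge a-h$. Also $a'\ge12dh$. Hence
$$\cos\angle xqx'\le\frac{a^2+a'^2-(a-h)^2}{2aa'}\le\frac12+\frac h{a'}\le\frac12+\gamma.$$
Lemma 2 now bounds the size of the independent set by $C\tau_d$. ∎

#### 2.3.3 Packings in a Ball

**Lemma 4.** *If $K$ contains $M$ disjoint open balls of diameter $r\le1/d$, then $Mr^d\le2\Lambda_d$.*

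*Proof.* We use a thinning in the style of Matérn [13]. Let translates of $K$, each carrying a copy of the $M$ balls, arrive by a unit rate Poisson process on $\mathbb R^d\times(0,\infty)$. Keep a small ball if it meets no earlier translate of $K$. The kept balls form a stationary packing.

A ball arriving at time $t$ is kept with probability $\exp(-t(1+r/2)^d\operatorname{vol}K)$. Integrating over $t$ shows that the packing has expected density $M(r/2)^d/(1+r/2)^d$. This is at most $\delta_d$, and $(1+r/2)^d<2$. ∎

## 3 Reconstruction Algorithms

### 3.1 Gaussian Probes

In high dimension, independent Gaussian points are closer to the origin than to one another. So $k$ copies of the origin fix all their radii at once.

**Algorithm 1: Reconstruction from Gaussian Probes**

1. Let $X$ consist of $k$ copies of $0$ and $m=n-k$ independent standard Gaussian vectors $g_1,\dots,g_m$. Run the protocol.
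2. For an identifier that is in no $E(g_i)$, output $0$.
3. For each other identifier, find $v$ with $\langle g_i,v\rangle>1$ when the identifier is in $E(g_i)$, and $\langle g_i,v\rangle\le1$ otherwise. Output the point of $K$ nearest to $2v/|v|^2$.

#### 3.1.1 Leakage Analysis

**Theorem 1.** *Let $d\ge27\ln n$, and let $Y$ be any $N$ records in $K$, fixed before $X$ is drawn. With probability at least $1-2/n$, Algorithm 1 recovers every record to within $C(d+\ln N)/(n-k)$.*

*Proof.* For $i\ne j$,
$$\Pr(|g_i-g_j|\le|g_i|)=\Pr(\langle g_i,g_j\rangle\ge|g_j|^2/2)\le\mathbb E\,e^{-|g_j|^2/8}=(4/5)^{d/2}\le n^{-3}.$$
So with probability at least $1-1/n$ we have $r_1(g_i)=r_k(g_i)=|g_i|$ for all $i$. In that case
$$y\in E(g_i)\iff\langle g_i,y\rangle>|y|^2/2.\tag{2}$$
We analyze decoding from the answers (2), without conditioning on this event.

The record $0$ is decoded correctly. Write any other record as $y=2a\theta$, with $|\theta|=1$ and $0<a\le1/2$. The answers say whether $\langle g_i,\theta\rangle>a$, so $v=\theta/a$ is feasible. Let $Q$ be the convex cone of pairs $(w,b)$ such that $\langle g_i,w\rangle\ge b$ for every positive answer and $\langle g_i,w\rangle\le b$ for every negative one.

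Fix $0<\varepsilon\le1$. We claim that, except with probability $e^{Cd-cm\varepsilon}$,
$$(\theta+z,a+s)\notin Q\quad\text{whenever } z\perp\theta\text{ and }|z|^2+s^2=\varepsilon^2.\tag{3}$$

Let $J_+$ and $J_-$ be the sets of indices for which $\langle g_i,\theta\rangle-a$ lies in $(0,\varepsilon/2]$ and in $[-\varepsilon/2,0)$, respectively. Both have size at least $cm\varepsilon$, except with probability $2e^{-cm\varepsilon}$. Given these sets, the projections of the $g_i$ to $\theta^\perp$ are independent standard Gaussians. By the $\varepsilon$-net theorem, we may assume that the projections from each set meet every halfspace of Gaussian measure at least $1/4$.

Suppose that (3) fails with $s\ge0$. Then $\langle g_i,z\rangle\ge s-\varepsilon/2$ for all $i\in J_+$. But the set $\{g:\langle g,z\rangle<s-\varepsilon/2\}$ has measure at least $1/2$ if $s>\varepsilon/2$. If $s\le\varepsilon/2$, then $|z|\ge\sqrt3\,\varepsilon/2$, and its measure is at least $\Phi(-1/\sqrt3)>1/4$, where $\Phi$ is the normal distribution function. Either case is a contradiction. The case $s<0$ is symmetric, using $J_-$. This proves the claim.

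On the same event $J_+$ is nonempty, so step 3 is used. Write $2v/|v|^2=2a'\theta'$ with $|\theta'|=1$ and $a'>0$. Then $(\theta',a')\in Q$. Put $\kappa=\langle\theta,\theta'\rangle$. If $\kappa\le0$, the points
$$\frac{(\theta,a)+\lambda(\theta',a')}{1+\lambda\kappa}\qquad(\lambda\ge0,\ 1+\lambda\kappa>0)$$
form a path in $Q$ of points $(\theta+z,a+s)$ with $z\perp\theta$. It starts at $(\theta,a)$ and has $s\to\infty$, contradicting (3).

So $\kappa>0$. By (3) and convexity, $(\theta',a')/\kappa$ is within $\varepsilon$ of $(\theta,a)$. Thus $\tan\angle(\theta,\theta')<\varepsilon$ and $|a'/\kappa-a|<\varepsilon$. These give $|\theta-\theta'|<\varepsilon$ and $|a-a'|\le5\varepsilon/4$, so $|2a'\theta'-y|<4\varepsilon$. Projecting to $K$ cannot increase the error.

Take $\varepsilon=C(d+\ln N)/m$, with $C$ so large that each record fails with probability at most $e^{-d}/N\le1/(nN)$, and use a union bound. If this $\varepsilon$ exceeds $1$, the theorem is trivial. ∎

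### 3.2 Clustered Probes

In lower dimension the probes interfere with each other. We arrange them in clusters of $k$, placed far away along the directions of a kissing configuration. Behind each cluster we put one more record, its *anchor*, which sets the radii of the whole cluster.

Let $u_1,\dots,u_M$ be unit vectors with inner products at most $1/2-\gamma$. For each $i$, choose $k$ halfspaces $\{y:\langle v,y\rangle>b\}$, where $|b|\le1$ and $v$ is a unit vector at an angle less than $\arctan(\gamma/4)$ from $u_i$. Given $T$, place an anchor at $2Tu_i$. For each halfspace, place a probe at
$$x=\lambda v,\qquad\lambda=\frac{4T^2-b^2}{4T\langle u_i,v\rangle-2b}.$$
For large $T$, the distance from this probe to its anchor is $\lambda-b$.

#### 3.2.1 Leakage Analysis

**Lemma 5.** *For all large $T$, the first $k-1$ local neighbors of each probe $x$ are the rest of its cluster, and the $k$-th is its anchor. For every $Y$, a record $y$ is in $E(x)$ exactly when $\langle v,y\rangle>b+(|y|^2-b^2)/(2\lambda)$.*

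*Proof.* As $T\to\infty$, $x/T$ tends to $v/\langle u_i,v\rangle$, which is within $\gamma/4$ of $u_i$. In units of $T$, the limiting distances from $x$ are therefore:

- at most $\gamma/2$ within its cluster;
- between $1-\gamma/4$ and $1+\gamma/4$ to its anchor;
- at least $\sqrt{1+2\gamma}-\gamma/2>1+\gamma/4$ to other probes;
- at least $\sqrt3-\gamma/4$ to other anchors.

The first $k-1$ balls around $x$ miss $K$, so $I(x)=k$. Expanding $|y-\lambda v|^2<(\lambda-b)^2$ gives the stated test. ∎

**Theorem 2.** *For all $n>k\ge1$ and $d\ge1$,*
$$\varepsilon_k(n,d)\le\frac{Cd^{7/2}\ln(2k)}{\min\{n,k\tau_d\}}.$$

*Proof.* Take $M=\min\{\lfloor n/(k+1)\rfloor,S_d(1/2-\gamma)\}$. By Lemma 2, the number $m=kM$ of probes satisfies $c\min\{n,k\tau_d\}\le m\le k3^d$.

Choose the halfspaces independently. Let $b$ be uniform in $[-1,1]$, and let $v$ be the normalization of $u_i+\gamma\xi/5$, with $\xi$ a uniform unit vector. This meets the angle condition. Since $\xi$ is symmetric, every unit vector $e$ satisfies
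$$\mathbb E|\langle v,e\rangle|\ge\frac\gamma{10}\,\mathbb E|\langle\xi,e\rangle|\ge c_1d^{-3/2}$$
for an absolute constant $0<c_1\le1$.

Put $\sigma=2d\ln(3m)/m$ and $\varepsilon=16\sigma d^{3/2}/c_1$. It suffices to achieve error $\varepsilon$, and we may assume $\varepsilon<1$. Take a $\sigma$-net of $K$ of size at most $(3/\sigma)^d$. Let $q,q'$ be net points with $|q-q'|\ge\varepsilon/2$. The offset $b$ falls between $\langle v,q\rangle$ and $\langle v,q'\rangle$, more than $2\sigma$ from each, with probability at least
$$\tfrac12\big(\mathbb E|\langle v,q-q'\rangle|-4\sigma\big)\ge2\sigma.$$
Since $(3/\sigma)^{2d}e^{-2\sigma m}<1$, some choice of halfspaces separates every such pair in this way.

Any two points of $K$ at distance at least $\varepsilon$ are then on opposite sides of some hyperplane, more than $\sigma$ from it. By Lemma 5, their patterns differ once $T$ is large. ∎

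### 3.3 Dense Probes

When $n$ is very large, $A$ does better to fill the domain with records. The radii now depend on $Y$, and we must show that no $Y$ can spoil the attack.

#### 3.3.1 Leakage Analysis

**Theorem 3.** *If $n^{1/d}\ge7(k+2)$, then $\varepsilon_k(n,d)\le56\,n^{-1/d}$.*

*Proof.* Put $s=7n^{-1/d}\le1/(k+2)$. Let $X$ be a maximal subset of $3K$ with pairwise distances at least $s$. Then $|X|\le(1+6/s)^d\le n$, and every point of $3K$ is at distance less than $s$ from $X$.

Let $\rho(z)$ be the distance from $z$ to its $(k+1)$-st nearest record in $X$ and $Y$ together. This function is $1$-Lipschitz. For $z\in2K$, the balls of radius $s$ around the local records in $D(z,1)$ cover $D(z,1-s)$. There are thus at least $(1/s-1)^d\ge k+1$ such records, and $\rho(z)\le1$.

We claim that every $x\in X$ within $s$ of $2K$ satisfies
$$s\le\rho(x)\le R(x)\le\rho(x)+2s\quad\text{or}\quad\rho(x)<s\le R(x)\le\rho(x)+2s,$$
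that is, $\max\{s,\rho(x)\}\le R(x)\le\rho(x)+2s$. The lower bound holds because $r_1(x)\ge s$ and the closed ball of radius $R(x)$ holds $k$ other records. For the upper bound, take a point of $3K$ at distance $\rho(x)+s$ from $x$, and a local record $x'$ at distance less than $s$ from that point. Then $\rho(x)<|x-x'|<\rho(x)+2s$. At least $k$ other records are strictly closer to $x$ than $x'$ is, so the search stops no later than at $x'$.

Now let $y,y'\in K$ have $|y-y'|=2h\ge8s$. If $\rho(y)<h$, choose $x\in X$ with $|x-y|<s$. Then
$$|x-y|<R(x)\le h+3s\le2h-s<|x-y'|.$$

Otherwise, let $z(t)$ be the point at distance $t$ from the midpoint of $y$ and $y'$, in the direction of $y$. We have $\rho(z(h))\ge h$ and $\rho(z(1))\le1$. Hence $\rho(z(t))=t$ for some $t\in[h,1]$. Choose $x\in X$ with $|x-z(t)|<s$. Then
$$|x-y|<t-h+s\le t-s\le R(x)\le t+3s\le t+h-s<|x-y'|.$$
In both cases $y$ and $y'$ have different patterns. ∎

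### 3.4 Extension to the Multiparty Case

In the multiparty protocol of [19], $A$ obtains the same sets with $Y$ replaced by the union of all other parties' records. Theorems 1 to 3 apply to that union without any collusion.

## 4 Limits of Reconstruction

### 4.1 Resolution

Only a few large spheres can pass near any one point, and small spheres are constrained by packing. The two effects give the two terms in the bound below. Put
$$V=\min\{n,\ k\tau_d+n^{1/d}\},\qquad U=\min\{n,\ k\tau_d+\Lambda_dn^{1/d}\}.$$

**Theorem 4.** *Fix any $X$ and any decoder, and let $y$ be uniform in $K$.*

*(a) If $y$ is added to a fixed saturated database, the error on $y$ is at least $c/(d^{5/2}U)$ with probability at least $0.4$.*

*(b) If $n\ge d$ and $y$ is the only remote record, the error is at least $d/(8en)$ with probability at least $1/2$.*

*Proof.* (a) Put $\rho=1/(20d)$ and $K'=(1-2\rho)K$, so that $\operatorname{vol}K'\ge0.9\operatorname{vol}K$. Let $\omega$ be the volume of the unit ball in $\mathbb R^{d-1}$. Then $\omega\le C\sqrt d\operatorname{vol}K$.

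Fix a unit vector $u$ and $t>0$. Call $y\in K'$ *bad* if $y+tu\notin K'$, or if $y$ and $y+tu$ have different patterns in the saturated balls. We bound the bad volume by integrating over lines parallel to $u$. Leaving $K'$ contributes at most $t\omega$. A sphere of radius $R$ contributes at most $2t\omega\min\{1,R\}^{d-1}$. So the total is at most $(2n+1)t\omega$.

For a second estimate, consider first the spheres of radius greater than $\rho$. Each chord of $K$ is covered by $Cd^2$ closed balls of radius $\rho/(13d)$. By Lemma 3 it meets at most $Cd^2k\tau_d$ of these spheres. Together they contribute at most $Cd^2k\tau_d\,t\omega$.

Any other ball that meets $K'$ lies in $K$. Discard repetitions among these balls and order their radii as $R_1\ge R_2\ge\cdots$. By Lemma 1, the first $i$ centers are pairwise at least $R_i$ apart. Lemma 4 gives $R_i^d\le2\Lambda_d/i$. Therefore
$$\sum_iR_i^{d-1}\le2\Lambda_d\sum_{i\le n}i^{-1+1/d}\le2d\Lambda_dn^{1/d}.$$

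The bad volume is thus at most $Cd^{5/2}Ut\operatorname{vol}K$. Choose $t=c/(d^{5/2}U)$ so that this is at most $0.1\operatorname{vol}K$. By Lemma 1, the points $y$ and $y+tu$ then give the same view for a set of $y$ of volume at least $0.8\operatorname{vol}K$. The decoder errs by at least $t/2$ on one point of each such pair. So it errs by that much on a set of volume at least $0.4\operatorname{vol}K$.

(b) With one remote record, the view at $x$ is determined by whether $|x-y|<r_k(x)$ and, if $k\ge2$, whether $|x-y|<r_{k-1}(x)$. By (1) there are at most $2(2en/d)^d$ views. The error is therefore less than $\varepsilon$ with probability at most $2(2en\varepsilon/d)^d$. Take $\varepsilon=d/(8en)$. ∎

Part (b) shows that Theorem 1 is optimal up to a constant when $n\ge\max\{d,2k\}$ and $N\le e^d$. In that range a record gains nothing from hiding among exponentially many others.

**Corollary 1.** *For all $n>k\ge1$ and $d\ge1$,*
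$$\frac{cV}{d^{7/2}\ln(2k)}\ \le\ \frac1{\varepsilon_k(n,d)}\ \le\ Cd^{5/2}U.$$
*If $n\le d^d$, both $U$ and $V$ are within a factor $2d$ of $\min\{n,k\tau_d\}$. For fixed $k$, large $n$ and $1\le d\le\ln n$,*
$$\ln\frac1{\varepsilon_k(n,d)}=\Theta\Big(d+\frac{\ln n}d\Big).$$
*Over this range the error is largest at $d=\Theta(\sqrt{\log n})$.*

*Proof.* The upper bound is Theorem 4(a). If $n^{1/d}<7(k+2)$, then $V\le12\min\{n,k\tau_d\}$, and Theorem 2 gives the lower bound. Otherwise use the better of Theorems 2 and 3. The remaining claims follow from $1\le\Lambda_d\le\tau_d$ and $e^{cd}\le\tau_d\le3^d$. In the last formula the polynomial factors contribute only $O(\ln\ln n)$, while $d+(\ln n)/d\ge2\sqrt{\ln n}$. ∎

The remaining gap satisfies $U/V\le\min\{\Lambda_d,2n^{1/d}\}$. An attack with error at most $e^{-bd}/V$, for a fixed $b>0$, would thus prove $\Lambda_d\ge cd^{-5/2}e^{bd}$. The published lower bounds on $\Lambda_d$ are polynomial in $d$ [7, 8].

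### 4.2 Bits per Record

Let $P_k(n,d)$ be the maximum, over $X$, of the number of patterns that points of $K$ have in the saturated balls. By Lemma 1, the pattern is what $A$ learns about a record added to a saturated database. So $\log_2P_k(n,d)$ is the largest min-entropy leakage [21] of this channel. The packing density plays no role here.

**Theorem 5.** *Let $d\ge2$, $n>k\ge1$ and $\mu=\min\{n,k\tau_d\}$. Then*
$$(Cd)^{-d}\,n\mu^{d-1}\le P_k(n,d)\le(Cd)^d\,n\mu^{d-1}.$$

*Proof.* For the upper bound, take any $k$-sparse family. Shrink the radii slightly, so that the spheres are distinct and every pattern has a witness on no sphere. Insert the spheres in order of decreasing radius.

A new sphere of radius $R$ is covered by $(Cd)^d$ open caps, each inside a ball of radius $R/(13d)$. By Lemma 3, at most $C\mu$ earlier spheres meet a given cap. Apply (1) in dimension $d-1$ to these spheres and the rim of the cap. It shows that the cap is cut into at most $2(C\mu)^{d-1}$ regions. So each insertion adds at most $(Cd)^d\mu^{d-1}$ regions.

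For the lower bound, take an optimal code with inner products at most $1/2-\gamma$. For some unit vector $w$, at least half of its vectors satisfy $\langle u,w\rangle>0$. Keep as many of these as possible, up to $\lfloor n/(k+1)\rfloor$, and call their number $M$. Then $m=kM\ge c\mu$.

Apply the construction of Section 3.2 to $m$ hyperplanes in general position. Choose the offsets so small that every region meets the interior of the unit ball. For large $T$, at least $\sum_{1\le j\le d}\binom mj\ge(m/d)^d$ nonempty patterns of probe balls occur in the unit ball. Choose also the normals so close to the $u_i$ that the first $k-1$ balls around each probe lie in $\{z:\langle z,w\rangle>1\}$.

Now apply a similarity that takes the unit ball to a tiny ball inside $K$, tangent to $\partial K$ at the image of $w$. The first $k-1$ balls around each probe miss $K$, so its saturated ball still reaches its anchor. Place $\lfloor n/((k+1)M)\rfloor\ge n/(4m)$ such copies at distinct boundary points. If the copies are small enough, they do not affect each other's radii and their balls are disjoint. Together they give at least $nm^{d-1}/(4d^d)$ patterns. ∎

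The upper bound uses only $k$-sparsity, and the probes have radius $r_k(x)$. So Theorem 5 also holds for the maximum number of distinct answers to reverse $k$ nearest neighbor queries on $n$ points of $\mathbb R^d$.

## 5 Applications

### 5.1 Random Inputs

The inputs of Section 3 are conspicuous. We now let $A$'s records be random, and only slightly more spread out than $B$'s. The decoder adds up the local records whose extended sets contain a given identifier, and normalizes the sum.

**Theorem 6.** *Fix $k$, $0<\alpha<1$ and $0\le\beta<1$. Let $n\to\infty$ and $d=\lceil n^\alpha\rceil$. Let $X$ consist of independent uniform points on the sphere of radius $\sigma=1+\beta\sqrt{2\ln n/d}$ about the origin. Let $Y$ be any number of unit vectors, independent of $X$.*

*(a) If $\beta>1-\sqrt{1-\alpha}$, the error of the normalized sum tends to $0$ in probability, uniformly over $Y$ and the choice of record. In particular, with high probability a $1-o(1)$ fraction of the records is recovered to within $o(1)$.*

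*(b) If $\beta<1-\sqrt{1-\alpha}$, and a record $y$ is uniform and independent of the rest, then every unit vector $\hat y$ computed from $X$ and the view has $\langle\hat y,y\rangle\to0$ in probability.*

*Proof.* Put $L=\sqrt{2\ln n}$ and $a=1-\beta$. Write $x_i=\sigma u_i$ and $g_i=\sqrt d\,u_i$. For a unit vector $y$ and fixed $b>0$, we use the standard estimates
$$\Pr(\langle g_i,y\rangle>bL)=n^{-b^2+o(1)},\qquad\mathbb E\,e^{\lambda\langle g_i,y\rangle}\le e^{\lambda^2/2}.$$
Let $H(b)=\{i:\langle g_i,y\rangle>bL\}$. Let $t_{ij}$ be the $j$-th largest of the numbers $\langle g_i,u_l\rangle$ with $l\ne i$. Expanding squared distances gives
$$|x_i-y|<r_j(x_i)\iff\langle g_i,y\rangle>\sigma t_{ij}-\frac{\sqrt d\,(\sigma^2-1)}{2\sigma}=\sigma t_{ij}-(\beta+o(1))L.$$

Fix $0<\eta<a/2$. For each $i$, the number of $l\ne i$ with $\langle g_i,u_l\rangle>(1-\eta)L$ is binomial with mean $n^{\Omega(1)}$. So with high probability $t_{ik}>(1-\eta)L$ for all $i$. On this event,
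$$|x_i-y|\le r_k(x_i)\ \Longrightarrow\ i\in H(a-2\eta).\tag{4}$$

(a) Take $\eta$ so small that $(a+2\eta)^2<1-\alpha$. Let $J=\{i:y\in E(x_i)\}$. This set contains every $i\in H(a+2\eta)$ with $t_{i1}\le(1+\eta)L$. The latter event has probability $1-o(1)$, and by rotation invariance it is independent of $u_i$. Binomial concentration and Markov's inequality then give, with high probability,
$$|J|\ge m_0:=\tfrac12\,\mathbb E|H(a+2\eta)|=n^{1-(a+2\eta)^2+o(1)}.$$
Note that $d=o(m_0)$.

Take an $\eta$-net $W$ of the unit sphere, of size at most $(3/\eta)^d$. Let $m\ge m_0$. The probability that some $m$-set $S$ and some $w\in W$ have $\sum_{i\in S}\langle g_i,w\rangle>m(a+3\eta)L$ is at most
$$(en/m)^m(3/\eta)^d\,n^{-m(a+3\eta)^2}=n^{-\Omega(m)}.$$
Summing over $m$ shows that, with high probability,
$$\Big|\sum_{i\in J}g_i\Big|\le\frac{|J|(a+3\eta)L}{1-\eta}.$$
By (4), the component of this sum along $y$ is at least $|J|(a-2\eta)L$. Its cosine with $y$ is therefore at least $(1-\eta)(a-2\eta)/(a+3\eta)$. None of the events used depends on the other remote records, and $\eta$ is arbitrarily small.

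(b) Take $\eta$ so small that $(a-2\eta)^2>1-\alpha$. By Markov's inequality, with high probability $|H(a-2\eta)|\le n^{\alpha'}$ for some fixed $\alpha'<\alpha$.

Condition on the other remote records and on an $X$ for which (4) holds. For $i\notin H(a-2\eta)$, the record $y$ has no effect on the view at $x_i$. For any other $i$, that view is determined by comparing $|x_i-y|$ with $k+1$ fixed numbers: the $r_j(x_i)$, and the distance from $x_i$ to its $k$-th nearest neighbor when $y$ is absent. There are at most $2k+3$ outcomes, counting ties.

So with high probability the view lies in a fixed set of size at most $(1+(2k+3)n)^{n^{\alpha'}}=e^{o(d)}$. A fixed unit vector has inner product exceeding $\zeta$ in absolute value with $y$ with probability at most $2e^{-d\zeta^2/2}$. A union bound over the possible views finishes the proof. ∎

At $\beta=0$, part (b) supports the intuition of [19]: in this model, high dimension protects records drawn from the attacker's own distribution. Part (a) shows that a vanishing difference in scale removes the protection.

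### 5.2 LOF, SNN and kNN Classification

The LOF and SNN protocols of [19] run the search on every local record, so all our attacks apply to a single execution of either. Our impossibility results cover only the view defined in Section 2.1, and not further outputs such as LOF scores.

In the kNN classifier, queries need not belong to $X$ and do not interfere with each other. If $X$ is $k$ copies of the origin, then $m$ Gaussian queries give the answers (2) in every dimension. By the proof of Theorem 1, all $N$ records are then recovered to within $C(d+\ln(N/p))/m$ with probability at least $1-p$.

## 6 Complexity Analysis

The attacks add no messages to the protocol. Algorithm 1 solves one linear program per remote record, with $O(d)$ variables and $O(n)$ constraints. The decoder of Theorem 6 takes $O(nd)$ operations per record. Theorem 2 is an existence result, since it starts from a nearly optimal kissing configuration.

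## 7 Related Work

Qi and Atallah [18] noted that earlier private neighbor search leaks information, and gave a protocol that avoids this. Later systems such as SANNS [3] also keep the selection of neighbors inside the secure computation. We know of no earlier quantitative bound on what extended sets reveal.

The closest attack is that of Li, Shin and Paxson [11], who insert records and issue queries to triangulate a target in a kNN system. The idea of using one's own record as a distance reference appears there. Sun et al. [23] infer locations from adaptively observed ranks. From access patterns with unknown queries, Kornaropoulos, Papamanthou and Tamassia [10] recover one-dimensional values, and Zhang et al. [24] infer categories of high-dimensional records.

Prabhu and Woodruff [17] and Black and So [1] learn a hidden set from an oracle that returns the nearest point itself. In [1] the kissing number measures the number of queries needed, whereas here it measures the accuracy available. An ordinary query names at most $k$ records, so $N/k$ queries are needed just to see each record once. The number of probes in Theorems 2 and 3 does not depend on $N$.

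Arrangements of neighbor balls underlie reverse nearest neighbor search [9, 22]. For $k=1$ they are the Minkowski arrangements of Fejes Tóth [6]. Miller, Teng, Thurston and Vavasis [15] proved that such balls cover a point at most $k\tau_d$ times, and Lemma 3 is a stable form of their bound. For fixed $d$, the upper bound $O(nk^{d-1})$ in Theorem 5 follows from standard techniques for shallow arrangements (compare [4]). Our contribution there is the dependence on $d$, with a construction matching it up to $d^{O(d)}$.

Locating a vector from random halfspaces is well understood [16]. Long [12] proved the rate $d/m$ for homogeneous halfspaces under the uniform distribution, and the decoding step of Theorem 1 is an affine analogue. Averaging the rare class, as in Theorem 6, is a known estimator for biased halfspaces [14]. What is new here is the determination of which tests the protocol lets a party pose simultaneously.

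## 8 Conclusion

Extended Nearest Neighbor Sets let a party that chooses its input locate every record of an arbitrarily large database in the unit ball. For $n\le d^d$ the best error is $1/\min\{n,k\tau_d\}$, up to factors polynomial in $d$ and $\log k$. Sparse inputs and many attributes therefore do not by themselves make the disclosure safe.

Two questions remain. The first is whether the factor $2^d\delta_d$ in Corollary 1 can be attained. The second is how much survives if identifiers are freshly randomized for each search, which defeats our decoders but still reveals the sizes of the extended sets.
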